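\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumitem,algorithm}
\makeatletter
\renewcommand{\fnum@algorithm}{\fname@algorithm}
\makeatother

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{observation}[theorem]{Observation}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathbb Q}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathcal P}
\newcommand{\OO}{\mathcal O}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\VC}{\operatorname{VC}}
\newcommand{\loss}{\operatorname{loss}}
\newcommand{\acc}{\operatorname{acc}}
\newcommand{\pos}{\operatorname{pos}}
\newcommand{\score}{\operatorname{score}}
\newcommand{\fail}{\mathsf{fail}}
\newcommand{\nul}{\mathsf{null}}
\newcommand{\shape}{\mathtt{SHAPE}}

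\begin{document}

\title{Privately Learning Unions of Polygons in Polynomial Time\\ with Nearly Optimal Sample Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a polynomial-time $(\eps,\delta)$-differentially private algorithm that $(\alpha,\beta)$-PAC learns unions of polygons with $k$ edges over a $d\times d$ grid from $\tilde O\left(\frac{1}{\alpha\eps}k\log^* d\right)$ examples. The previous efficient learner has $\log d$ in place of $\log^* d$. We also give a polynomial-time learner with $\delta=0$ that uses $\tilde O\left(\frac{1}{\alpha\eps}k\log d\right)$ examples. Both bounds are nearly optimal, and both extend to unions of $k$ semialgebraic sets of constant complexity in any fixed dimension.
\end{abstract}

\section{Introduction}

A private learner~\cite{KLNRS} turns a labeled sample into an accurate classifier, and does so in a way that reveals little about any one example. The privacy requirement is the following.

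\begin{definition}[\cite{DMNS}]
A randomized algorithm $\mathcal A$ is $(\eps,\delta)$-{\em differentially private} if
$$\Pr[\mathcal A(S)\in E]\le e^{\eps}\cdot\Pr[\mathcal A(S')\in E]+\delta$$
for every event $E$, whenever $S'$ is obtained from $S$ by replacing one example. The case $\delta=0$ is called {\em pure} privacy, or $\eps$-differential privacy.
\end{definition}

When the examples are locations and the concept is a region on a map, the natural class to learn is that of unions of polygons. Kaplan, Mansour, Matias, and Stemmer~\cite{KMMS} gave an efficient private learner for this class. For $k$ edges and examples from the grid $\{0,\dots,d\}^2$, it uses $\tilde O(\frac1{\alpha\eps}k\log d)$ examples and requires $\delta>0$. The grid is thought of as huge, so an efficient algorithm must run in time polynomial in $k$ and $\log d$.

For a single halfplane, the dependence on $d$ has since been reduced to roughly $\log^*d$~\cite{BMNS,CLNSS,NTY,KT}. For polygons a gap has remained. The composition theorem of Karni and Tsfadia~\cite{KT}, applied to $3k$ halfplanes, gives $\tilde O(\frac{1}{\alpha\eps}(k^{2.5}+k^{1.5}\log^*d))$ examples. That learner searches over all completions of a partial hypothesis and is not known to be efficient. Dharangutte and Sanyal~\cite{DS} proved that, for small $\delta$, even convex $k$-gons require $\Omega(\frac{1}{\alpha\eps}k\log^*(\sqrt d/k))$ examples. They left open the gap between this bound and that of~\cite{KMMS}. We show that the lower bound can be nearly attained in polynomial time.

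\subsection{The Greedy Learner and Existing Techniques}

A union of polygons with $k$ edges is a union of at most $k$ triangles. Hence some triangle contains a $1/k$ fraction of the positive examples and no negative example. The greedy learner finds such a triangle, deletes the examples in it, and repeats this $O(k\log\frac1\alpha)$ times.

Kaplan et al.~\cite{KMMS} select each triangle with the exponential mechanism. Building on the private set cover algorithm of Gupta et al.~\cite{GLMRT}, they show that the privacy loss does not accumulate over the rounds: an example that is likely to affect the selection is also likely to be deleted by it. Bun and Fang~\cite{BF} use a private greedy cover for decision lists. The factor $\log d$ in~\cite{KMMS} is the logarithm of the number of candidate triangles. The parameter $\delta$ accounts for the unlikely event that an influential example survives for many rounds.

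One would like to replace the exponential mechanism by a procedure built on private medians, which need only about $\log^*d$ examples~\cite{BNSV,CLNSS}. There are two difficulties. First, the good triangles do not form a convex set, so a median of good triangles may be useless. Second, a median depends on examples that the selected triangle does not cover. These examples are not deleted, and paying for them by composition costs an extra factor of $\sqrt k$.

\subsection{Our Results}

Our main result replaces $\log d$ by $\log^*d$, while keeping both the polynomial running time and the nearly linear dependence on $k$.

\begin{theorem}\label{thm:introApprox}
Unions of simple polygons with a total of $k$ edges, over $\{0,\dots,d\}^2$, have an efficient $(\eps,\delta)$-differentially private $(\alpha,\beta)$-PAC learner with sample complexity\footnote{In Theorem~\ref{thm:introApprox}, $\tilde O$ hides factors polylogarithmic in $k,1/\alpha,1/\beta,1/\delta$ and $\log^*d$. In Theorem~\ref{thm:introPure} it hides factors polylogarithmic in $k,1/\alpha,1/\beta$ only. The full bounds appear in Theorem~\ref{thm:main}.} $\tilde O(\frac1{\alpha\eps}k\log^*d)$.
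\end{theorem}

For $d\ge k^3$ this matches the lower bound of~\cite{DS} up to the hidden factors. Under pure privacy a factor of $\log d$ is unavoidable (Remark~\ref{rem:lower}). Our second result shows that the bound of~\cite{KMMS} can be achieved efficiently under this stronger guarantee.

\begin{theorem}\label{thm:introPure}
The same class has an efficient $\eps$-differentially private $(\alpha,\beta)$-PAC learner with sample complexity $\tilde O(\frac1{\alpha\eps}k\log d)$.
\end{theorem}

As in~\cite{KMMS}, the hypothesis is a union of $O(k\log\frac1\alpha)$ intersections of three halfplanes. Both theorems extend to unions of $k$ semialgebraic sets of constant complexity in any fixed dimension. Our running time is an expected polynomial on every input. Its degree is a very large constant, far larger than in~\cite{KMMS}, so the results are of a theoretical nature.

The two theorems come from one algorithm, which has three ingredients.

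\paragraph{Guessing a triangle.} We construct a {\em proposer}, which ignores the labels and outputs a random triangle. Any fixed triangle is approximated on the sample with probability polynomial in $\alpha/k$, regardless of $d$. The proposer runs the prune-and-search method of Megiddo~\cite{Megiddo} and Dyer~\cite{Dyer}, with private medians and with random guesses in place of oracle answers. The labels are used only to accept or reject a proposal, in the spirit of private selection from private candidates~\cite{LT}.

\paragraph{Public charges.} The transcript of a proposal determines, for every grid point, a bound on how much an example at that point could have affected the proposal. We call this bound the {\em charge} of the point. A point retires once it is covered or its charges add up to one. Per-example budgets of this kind appear in~\cite{FZ,KMS}. The important feature here is that only {\em accepted} proposals are charged, although polynomially many are rejected in each round.

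\paragraph{Phantom points.} We show that any output which an example makes much more likely would also be made much more likely by a {\em phantom}, a fake point that repels proposals. By inserting random phantoms with small probability we remove $\delta$. This gives a one-sided guarantee, which subsampling turns into differential privacy, as in Ghazi et al.~\cite{GKKMS}.

\section{Preliminaries}

Throughout, $d\ge2$, $\eps\in(0,1]$, and $\alpha,\beta,\delta\le 1/2$. We write $X_d=\{0,\dots,d\}$, $[N]=\{1,\dots,N\}$, and $(y)_+=\max\{y,0\}$. Databases are multisets whose copies are treated as distinct elements, and $A+x$ is $A$ with one more copy of $x$.

We call a learner {\em efficient} if its expected running time on every input is polynomial in $k$, $\log d$, $1/\alpha$, $1/\beta$, $1/\eps$, and, when $\delta>0$, in $\log(1/\delta)$. We use coins with efficiently computable real biases. These can be simulated exactly with fair bits in expected polynomial time.

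\begin{definition}[\cite{Valiant}]
An algorithm is an $(\alpha,\beta)$-{\em PAC learner} for a class $C$ of predicates on $X$, with sample complexity $n$, if the following holds for every $c^*\in C$ and every distribution $\mathcal D$ on $X$. Given $n$ independent points from $\mathcal D$ labeled by $c^*$, with probability at least $1-\beta$ it outputs $h$ with $\Pr_{x\sim\mathcal D}[h(x)\ne c^*(x)]\le\alpha$.
\end{definition}

\begin{theorem}[\cite{BEHW}]\label{thm:VC}
There is a constant $C_0$ with the following property. Draw at least $\frac{C_0}{\alpha}(\VC(C)\ln\frac1\alpha+\ln\frac1\beta)$ independent points from $\mathcal D$ and label them by $c^*\in C$. With probability at least $1-\beta$, every $h\in C$ that errs on at most an $\alpha/2$ fraction of the sample has error at most $\alpha$ under $\mathcal D$.
\end{theorem}

\subsection{Unions of shapes}

For a class $H$, let $H^{\vee k}$ be the class of disjunctions of at most $k$ members of $H$.

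\begin{definition}
Fix constants $D,s\ge1$ and a nonempty family $\mathcal G$ of functions $\{-1,0,1\}^s\to\{0,1\}$. For $x\in X_d^D$ write $\bar x=(1,x)\in\R^{D+1}$. The class $\shape$ consists of the predicates
$$x\mapsto G\big(\sgn\langle a_1,\bar x\rangle,\dots,\sgn\langle a_s,\bar x\rangle\big),\qquad G\in\mathcal G,\quad a_1,\dots,a_s\in\R^{D+1}.$$
\end{definition}

Hidden constants may depend on $D$ and $s$. It is standard that $\VC(\shape^{\vee T})=O(T\log T)$ for $T\ge2$~\cite{BEHW}. For polygons we take $D=2$ and $s=3$, and let $\mathcal G$ contain only the test that all three signs are nonnegative. By triangulation, $\shape^{\vee k}$ then contains every union of simple polygons with a total of $k$ edges.

\subsection{Differential privacy}

We use the following algorithm for the {\em interior point problem} of~\cite{BNSV}. It is needed only for Theorem~\ref{thm:introApprox}.

\begin{theorem}[\cite{CLNSS}]\label{thm:IP}
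For $\lambda,\zeta\in(0,\frac12)$ and $N\ge2$ there is a $(\lambda,\zeta)$-differentially private algorithm that takes $m_0=O\big(\frac1\lambda\log^*N\cdot\log^2\frac{\log^*N}{\zeta}\big)$ elements of $[N]$ and, with probability at least $1/2$, returns an element of $[N]$ between their minimum and their maximum. It runs in time polynomial in $m_0$ and $\log N$.
\end{theorem}

Ghazi et al.~\cite{GKKMS} observed that, after subsampling, it suffices to bound how much an added example can {\em increase} the probability of an event. We use the following form of this observation.

\begin{lemma}\label{lem:subsample}
Let $K\ge1$ and $\delta\ge0$. Suppose that for every database $S$, example $z$ and event $E$,
\begin{equation}\label{eq:onesided}
\Pr[\mathcal B(S+z)\in E]\le K\cdot\Pr[\mathcal B(S)\in E]+K\delta .
\end{equation}
Keep every input example independently with probability $p=\eps/(K+2)$, and run $\mathcal B$ on the result. This algorithm is $(\eps,\delta)$-differentially private.
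\end{lemma}

\begin{proof}
Let $f(S)$ be the probability of $E$ for the subsampled algorithm. Conditioning on whether $z$ is kept gives $(1-p)f(S)\le f(S+z)\le(1+pK)f(S)+pK\delta$. Hence $f(S+z)\le\frac{1+pK}{1-p}f(S+z')+\delta$ for all $z,z'$. Finally, $\frac{1+pK}{1-p}\le e^{pK+2p}=e^\eps$.
\end{proof}

\section{A Generic Construction via Charged Proposals}\label{sec:generic}

In this section $H$ is any class over a finite domain $X$. We reduce the task of learning $H^{\vee k}$ to that of guessing one member of $H$. The guessing procedure must satisfy an asymmetric form of privacy, in which an added point may raise probabilities much faster than it may lower them.

\begin{definition}\label{def:perturb}
Let $P,P'$ be distributions on a finite set $\OO\cup\{\fail\}$, and let $r:\OO\to[0,1]$. We say that $P'$ is an $(r,\lambda,\zeta)$-{\em perturbation} of $P$ if some distribution $Q$, within total variation distance $\zeta$ of $P'$, satisfies
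$$e^{-\lambda r(o)}P(o)\le Q(o)\le e^{r(o)}P(o)\qquad\text{for all }o\in\OO.$$
\end{definition}

\begin{definition}\label{def:proposer}
A {\em proposer} $\PP$ takes a multiset $A$ of unlabeled points, and outputs either $\fail$ or a {\em transcript} $o$ from a finite set $\OO$. The transcript alone determines a hypothesis $h_o\in H$ and a {\em charge function} $r_o:X\to[0,1]$. Let $\PP_A$ denote the output distribution.
\begin{enumerate}
\item $\PP$ is $(\lambda,\zeta)$-{\em charged} if for all $A$ and $x$, the distribution $\PP_{A+x}$ is an $(o\mapsto r_o(x),\lambda,\zeta)$-perturbation of $\PP_A$.
\item $\PP$ is $(u,\Gamma,\eta)$-{\em useful} if for every $A$ with $|A|\le u$ and every $h\in H$, with probability at least $\eta$ it outputs a transcript $o$ such that
$$|\{x\in A:h_o(x)\ne h(x)\}|+\sum_{x\in A}r_o(x)\le\Gamma.$$
\end{enumerate}
\end{definition}

Our learner is algorithm \texttt{ChargedCover}. It uses an extra symbol $\nul$, for which $h_\nul$ and $r_\nul$ are identically zero. We write $R_o(x)=r_o(x)+h_o(x)\in[0,2]$.

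\begin{algorithm}[ht]
\caption{\texttt{ChargedCover}}
{\bf Input:} A labeled database $S$.

{\bf Tool used:} A $(\lambda,\zeta)$-charged and $(u,\Gamma,\eta)$-useful proposer $\PP$, where $0<\lambda\le1/6$.

{\bf Settings:} $T=\lceil4k\ln\frac{16}\alpha\rceil$, \ $\eta_0=\frac{\eta\beta}{8T}$, \ and $b_j=u(1-\frac1{4k})^j$.
\begin{enumerate}[leftmargin=18pt,itemsep=1pt]
\item Draw $i\ge0$ with probability $(1-\frac\beta4)(\frac\beta4)^i$. Let $F$ be a multiset of $i$ independent uniform points of $X$, called {\em phantoms}.
\item For $j=1$ to $T$:
\begin{enumerate}[itemsep=1pt]
\item Call $x\in X$ {\em active} if $\sum_{i<j}R_{o_i}(x)<1$. Let $A_j^1$ and $A_j^0$ be the multisets of active points that appear in $S$ with label 1 and with label 0, and let $A_j$ be their multiset sum. Let $F_j$ be the multiset of active phantoms.
\item For a transcript $o$, define
\begin{align*}
\loss_j(o)&=\sum_{x\in A_j}r_o(x)+\sum_{x\in A_j^0}h_o(x)+\Big(\frac{b_j}{k}-\sum_{x\in A^1_j}h_o(x)\Big)_+,\\
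\acc_j(o)&=\exp\Big(-\lambda\,(\loss_j(o)-\Gamma)_+-\sum_{y\in F_j}R_o(y)\Big).
\end{align*}
\item Repeat the following until $o_j$ is set. With probability $\frac{\eta_0}{1+\eta_0}$, set $o_j=\nul$. Otherwise run $\PP(A_j)$, and if it returns a transcript $o$, set $o_j=o$ with probability $\acc_j(o)$.
\end{enumerate}
\item Return $h_{fin}=h_{o_1}\vee\dots\vee h_{o_T}$.
\end{enumerate}
\end{algorithm}

On every input, Step~2c makes at most $1+1/\eta_0$ attempts in expectation. Given $F$ and $o_1,\dots,o_{j-1}$, it selects $o_j$ with probability proportional to the weights
\begin{equation}\label{eq:weights}
W_j(\nul)=\eta_0,\qquad W_j(o)=\PP_{A_j}(o)\cdot\acc_j(o)\quad\text{for }o\in\OO.
\end{equation}

\begin{claim}\label{claim:utility}
Let $\Delta=\Gamma+\frac1\lambda\ln\frac{8T}{\beta\eta_0}$. If $|S|\le u$ and $S$ is labeled by some $c^*\in H^{\vee k}$, then with probability at least $1-\beta/2$ the hypothesis $h_{fin}$ errs on at most $\frac{\alpha u}{16}+2T\Delta$ examples of $S$.
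\end{claim}

\begin{proof}
With probability $1-\beta/4$ there are no phantoms, and we condition on this. Let $\pos_j$ be the number of positive examples that are still active after round $j$. We rule out two events in each round $j$.

The first is that $o_j$ is a transcript with $\loss_j(o_j)>\Delta$. These transcripts have total weight at most $e^{-\lambda(\Delta-\Gamma)}=\frac{\beta\eta_0}{8T}$, while $\nul$ has weight $\eta_0$. So this event has probability at most $\frac\beta{8T}$.

The second is that $\pos_{j-1}>b_j$ and $o_j=\nul$. If $\pos_{j-1}>b_j$, then one of the disjuncts $h$ of $c^*$ covers more than $b_j/k$ points of $A_j^1$ and no point of $A_j^0$. A transcript that approximates $h$ on $A_j$ as in Definition~\ref{def:proposer} has loss at most $\Gamma$, and is accepted with probability one. The total weight is therefore at least $\eta$, and this event has probability at most $\eta_0/\eta=\frac\beta{8T}$.

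Assume that neither event ever occurs. We show by induction that $\pos_j\le\max\{b_j,2k\Delta\}$, starting from $\pos_0\le u=b_0$. If $\pos_{j-1}\le\max\{b_j,2k\Delta\}$ there is nothing to prove. Otherwise $o_j\ne\nul$, and $2k\Delta<\pos_{j-1}\le b_{j-1}$. Since $\loss_j(o_j)\le\Delta$, the number of active positive examples covered by $h_{o_j}$ is at least
$$\frac{b_j}k-\Delta\ge\frac{3b_{j-1}}{4k}-\frac{b_{j-1}}{2k}=b_{j-1}-b_j.$$
Covered examples become inactive, so $\pos_j\le b_j$. In particular, $\pos_T\le\frac{\alpha u}{16}+2k\Delta\le\frac{\alpha u}{16}+T\Delta$.

Now consider an example on which $h_{fin}$ errs. If it is active at the end, then it was never covered, so it is positive and is counted in $\pos_T$. If it was covered while active, then it is negative and contributes at least 1 to the loss of that round. In the remaining case, its charges in the rounds in which it was active add up to at least 1. So the number of errors of the last two kinds is at most the sum of the losses in the non-null rounds, which is at most $T\Delta$.
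\end{proof}

\subsection{Privacy analysis of \texttt{ChargedCover}}

\begin{claim}\label{claim:privacy}
Algorithm \texttt{ChargedCover} satisfies~\eqref{eq:onesided} with $K=2e^8$ in each of the following cases.
\begin{enumerate}[label=(\alph*)]
\item $\delta>0$, \ $1/\lambda\ge3\ln(1/\delta)$, \ and $\zeta\le\delta\eta_0/(2T)$.
\item $\delta=\zeta=0$ \ and \ $1/\lambda\ge\min\{2T,\ 3\ln(4|X|/\beta)\}$.
\end{enumerate}
\end{claim}

We first explain the idea. An added example at $x$ changes the weights of the selected transcripts, and it changes the normalizing constants. The first effect is bounded because $x$ retires. The second effect, which is where the rejected proposals enter, is governed by the sum $Y$ of the {\em expected} values of $R_o(x)$ over the rounds. For some outputs $Y$ is large, and the example may make them $e^{2\lambda Y}$ times more likely. However, a phantom at $x$ makes the same outputs about $e^{Y/3}$ times more likely. So an observer who sees such an output can attribute it to a phantom.

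\begin{proof}[Proof of Claim~\ref{claim:privacy}]
Fix $S$, an example $z=(x,\sigma)$, and a multiset $F$ of phantoms. Let $P_F$ be the distribution of $\vec o=(o_1,\dots,o_T)$ on input $S$ with phantoms $F$. The notation $A_j$ and $W_j$ refers to this execution. The set of active points depends only on $o_1,\dots,o_{j-1}$. Hence, after the same history, the execution on $S+z$ runs the proposer on $A_j+x$ if $x$ is active, and has exactly the weights $W_j$ if it is not.

Modify the execution on $S+z$ by replacing every distribution $\PP_{A_j+x}$ with the corresponding distribution $Q$ from Definition~\ref{def:perturb}. Let $W'_j$ and $P'_F$ be the resulting weights and output distribution. In each round the modification changes the weights by at most $2\zeta$ in $\ell_1$ norm, and the weights sum to at least $\eta_0$. So it changes the distribution of $o_j$ by at most $2\zeta/\eta_0$ in total variation, and that of $\vec o$ by at most $2T\zeta/\eta_0$.

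Write $R(o)=R_o(x)$, and consider a round in which $x$ is active. Adding $z$ changes $\loss_j(o)$ by an amount in $[-h_o(x),R(o)]$, and the same then holds for $(\loss_j(o)-\Gamma)_+$. Combining this with the bounds on $Q$ gives
\begin{equation}\label{eq:ratio}
e^{-2\lambda R(o)}\,W_j(o)\le W'_j(o)\le e^{R(o)}\,W_j(o)\qquad\text{for all }o\in\OO\cup\{\nul\}.
\end{equation}

Fix an output $\vec o$, and let $1,\dots,t$ be the rounds in which $x$ is active. Then $\sum_{j\le t}R(o_j)<3$. Let $\E_j$ denote expectation over $o$ drawn proportionally to $W_j$, and set
$$Y=\sum_{j\le t}\E_j[R]\le2T.$$
By~\eqref{eq:ratio} and Jensen's inequality, $\sum_oW'_j(o)\ge e^{-2\lambda\E_j[R]}\sum_oW_j(o)$ for $j\le t$. Applying the upper bound in~\eqref{eq:ratio} to $o_1,\dots,o_t$, we get
\begin{equation}\label{eq:real}
P'_F(\vec o)\le e^{3+2\lambda Y}P_F(\vec o).
\end{equation}
Next, consider the execution on $S$ with phantoms $F+x$. Its weights are exactly $e^{-R(o)}W_j(o)$ for $j\le t$, and $W_j(o)$ afterwards. Since $e^{-y}\le1-y/3$ on $[0,2]$, we have $\E_j[e^{-R}]\le e^{-\E_j[R]/3}$. Therefore
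\begin{equation}\label{eq:phantom}
P_{F+x}(\vec o)=P_F(\vec o)\prod_{j\le t}\frac{e^{-R(o_j)}}{\E_j[e^{-R}]}\ge e^{-3+Y/3}P_F(\vec o).
\end{equation}
If $Y\le1/\lambda$, then~\eqref{eq:real} gives $P'_F(\vec o)\le e^5P_F(\vec o)$. If $Y>1/\lambda$, then~\eqref{eq:real}, \eqref{eq:phantom} and $\lambda\le1/6$ give $P'_F(\vec o)\le e^{6-(1/3-2\lambda)Y}P_{F+x}(\vec o)\le e^{8-1/(3\lambda)}P_{F+x}(\vec o)$. So, with $\rho=e^{-1/(3\lambda)}$, every output satisfies
\begin{equation}\label{eq:key}
P'_F(\vec o)\le e^8\big(P_F(\vec o)+\rho\,P_{F+x}(\vec o)\big).
\end{equation}

\paragraph{Case (a).} Here $\rho\le\delta$. As $P_{F+x}$ is a probability distribution, summing~\eqref{eq:key} over an event $E$ gives $P'_F(E)\le e^8P_F(E)+e^8\delta$. Undoing the modification adds at most $2T\zeta/\eta_0\le\delta$. Averaging over $F$ proves~\eqref{eq:onesided}.

\paragraph{Case (b).} Here the modification changes nothing. If $1/\lambda\ge2T$, then $Y\le1/\lambda$ for every output, and we are done. Otherwise $\rho\le\frac{\beta}{4|X|}$. Let $\pi$ be the distribution of the phantom multiset, and let $F(x)$ be the multiplicity of $x$ in $F$. By the multinomial formula,
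$$\frac{\pi(F+x)}{\pi(F)}=\frac{\beta}{4|X|}\cdot\frac{|F|+1}{F(x)+1}\ge\rho.$$
The map $F\mapsto F+x$ is injective, so~\eqref{eq:key} yields
$$\sum_F\pi(F)P'_F(\vec o)\le e^8\sum_F\pi(F)P_F(\vec o)+e^8\sum_F\pi(F+x)P_{F+x}(\vec o)\le2e^8\sum_F\pi(F)P_F(\vec o).$$
This is~\eqref{eq:onesided} with $\delta=0$.
\end{proof}

The two claims combine into the following theorem.

\begin{theorem}\label{thm:generic}
Suppose that one of the cases of Claim~\ref{claim:privacy} holds, and that for a large enough absolute constant $C_1$,
\begin{equation}\label{eq:u}
u\ge\frac{32\,T\Delta}{\alpha}\qquad\text{and}\qquad u\ge\frac{C_1}\alpha\Big(\VC(H^{\vee T})\ln\frac1\alpha+\ln\frac1\beta\Big).
\end{equation}
Then subsampling followed by \texttt{ChargedCover} is an $(\eps,\delta)$-differentially private $(\alpha,\beta)$-PAC learner for $H^{\vee k}$ with sample complexity $O(u/\eps)$. It makes $O(T/\eta_0)$ calls to the proposer in expectation.
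\end{theorem}

\begin{proof}
Take $p=\eps/(2e^8+2)$ and $n=\lceil u/(2p)\rceil$. Privacy follows from Lemma~\ref{lem:subsample} and Claim~\ref{claim:privacy}. By the Chernoff bound, the subsample $S$ has size in $[u/4,u]$ with probability at least $1-\beta/4$. Given its size, $S$ is an i.i.d.\ sample. By Claim~\ref{claim:utility}, except with probability $\beta/2$, the output errs on at most $\alpha u/8\le\alpha|S|/2$ of its examples. Now apply Theorem~\ref{thm:VC} to the class $H^{\vee T}$, which contains both $c^*$ and $h_{fin}$, with failure probability $\beta/4$.
\end{proof}

\section{Proposing Shapes by Prune-and-Search}\label{sec:proposer}

From now on $X=X_d^D$ and $H=\shape$. Our proposer accesses its input only through a one-dimensional primitive, which computes a crude median of a function of $q$-tuples of points. We write $\Pr_A$ for probability over a tuple of independent uniform elements of $A$. The symbol $\bot$ means ``undefined'', and it satisfies neither $\bot\le t$ nor $\bot\ge t$. Let
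$$\kappa(q,\gamma)=\gamma^2\,2^{-q}/400.$$

\begin{definition}\label{def:splitter}
Fix $q\ge1$, $\gamma\in(0,1]$ and $N$. An $(m,\lambda,\zeta)$-{\em splitter} takes a function $\phi:X^q\to[N]\cup\{\bot\}$, a size parameter $u\ge m$, and a multiset $A$. It returns either $t\in[N]$ or $\fail$, and satisfies the following for all $\phi$ and $u$.
\begin{enumerate}
\item For all $A$ and $x$, its output distribution on $A+x$ is an $(m/u,\lambda,\zeta)$-perturbation of its output distribution on $A$.
\item If $u/2\le|A|\le u$ and $\Pr_A[\phi\ne\bot]\ge\gamma$, then with probability at least $\kappa=\kappa(q,\gamma)$ it returns a {\em good} value, that is, a value $t$ with $\Pr_A[\phi\le t]\ge\kappa$ and $\Pr_A[\phi\ge t]\ge\kappa$.
\end{enumerate}
\end{definition}

We construct splitters in Section~\ref{sec:splitters}. We will apply them to functions with values in $\Q_B$, the set of rationals in $[-B,B]$ with denominator at most $B$.

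\begin{observation}\label{obs:rational}
A splitter for $[N]$ with $N>2B^3$ gives a splitter for $\Q_B$ with the same parameters.
\end{observation}

\begin{proof}
Distinct elements of $\Q_B$ differ by at least $1/B^2$, so the code $y\mapsto\lfloor B^2y\rfloor+B^3+1$ is a strictly increasing map into $[N]$. Run the splitter on the codes. Given its answer, return the least element of $\Q_B$ whose code is at least that answer, or $B$ if there is none. This element is found by continued fractions in time polynomial in $\log B$. The first property survives post-processing, and neither of the two probabilities in the second property decreases.
\end{proof}

\subsection{One pruning step}

Suppose that we wish to guess the signs of $\langle a^*,\bar x\rangle$ on the sample, for an unknown $a^*$. We maintain a cone $V\subseteq\R^{D+1}$ of candidates for $a^*$, defined by constraints of the form $\sgn\langle a,v\rangle=\sigma$. We say that $V$ {\em decides} a vector $v$ if $\sgn\langle a,v\rangle$ is the same for all $a\in V$. This, and the emptiness of $V$, can be tested by linear programming, since the constraints are homogeneous and ``$>0$'' may be replaced by ``$\ge1$''.

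Algorithm \texttt{Prune} uses a constant number of guesses to decide a constant fraction of the points. It is Megiddo's multidimensional search~\cite{Megiddo}, with his pairing of the input replaced by functions on all tuples. A {\em map of order $i$} is a function $\psi:X^q\to\Q^{D+1}\cup\{\bot\}$, where $q=2^{D-i}$, all of whose defined values share a known prefix of $D+1-i$ coordinates. For example, $x\mapsto\bar x$ has order $D$. Define positive constants by
$$g_0(\gamma)=\gamma,\qquad g_i(\gamma)=\tfrac12\,g_{i-1}\Big(g_{i-1}\big(\kappa(2^{D-i},\gamma)^2\big)\Big).$$

\begin{algorithm}[ht]
\caption{\texttt{Prune}$(\psi,i,\gamma)$}
{\bf Input:} A map $\psi$ of order $i$, and $\gamma\in(0,1]$. All recursive calls share a multiset $A$, a size parameter $u$, and the cone $V$.
\begin{enumerate}[leftmargin=18pt,itemsep=1pt]
\item If $i=0$, then the prefix of $\psi$ is a full vector $v$. Draw $\sigma\in\{-1,0,1\}$ uniformly, add the constraint $\sgn\langle a,v\rangle=\sigma$ to $V$, and return.
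\item Let $q=2^{D-i}$ and $j=D+2-i$. Run the splitter for $(q,\gamma)$ on $A$, with size parameter $u$ and with $\phi$ the $j$th coordinate of $\psi$. Let $t$ be its answer.
\item Call a pair of $q$-tuples {\em straddling} if their values $v,v'$ under $\psi$ are defined and $v_j\le t\le v'_j$. For such a pair let
$$w=\frac{v'-v}{v'_j-v_j}\qquad\text{and}\qquad z=v+(t-v_j)\,w,$$
where $w$ is taken to be the $j$th unit vector if $v_j=v'_j$.
\item Let $\psi_1$ equal $z$ on straddling pairs and $\bot$ elsewhere. Run \texttt{Prune}$(\psi_1,i-1,\gamma_1)$, where $\gamma_1=\kappa(q,\gamma)^2$.
\item Let $\psi_2$ equal $w$ on the straddling pairs whose $z$ is decided by $V$ at this moment, and $\bot$ elsewhere. Run \texttt{Prune}$(\psi_2,i-1,g_{i-1}(\gamma_1))$.
\end{enumerate}
If a splitter fails or $V$ becomes empty, the whole execution fails.
\end{algorithm}

Both $\psi_1$ and $\psi_2$ have order $i-1$. The prefix of $\psi_1$ is that of $\psi$ followed by $t$, and the prefix of $\psi_2$ is $(0,\dots,0,1)$. These maps depend on $A$ only through the splitters' answers.

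Starting from $x\mapsto\bar x$, each level of the recursion performs a constant number of arithmetic operations, and there are $D$ levels. So for every level we can fix in advance a bound $B=d^{O(1)}$ such that all coordinates at that level lie in $\Q_B$, and use Observation~\ref{obs:rational} with a power of two $N=d^{O(1)}$. There are fewer than $2^D$ splitter calls, and their parameters $(q,\gamma)$ are constants. We assume that all of them are calls to $(m,\lambda,\zeta_0)$-splitters.

\begin{claim}\label{claim:prune}
Suppose that $u/2\le|A|\le u$, that $a^*\in V$, and that $\Pr_A[\psi\ne\bot]\ge\gamma$. With probability at least a positive constant that depends only on $D,i,\gamma$, the call \texttt{Prune}$(\psi,i,\gamma)$ does not fail, keeps $a^*$ in $V$, and ends with
$$\Pr\nolimits_A[\psi\ne\bot\text{ and $V$ decides }\psi]\ge g_i(\gamma).$$
\end{claim}

\begin{proof}
We use induction on $i$. For $i=0$, the guess equals $\sgn\langle a^*,v\rangle$ with probability $1/3$, and then $V$ decides the only value of $\psi$.

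Let $i>0$. With constant probability $t$ is good, and then $\Pr_A[\psi_1\ne\bot]\ge\gamma_1$, because the two tuples in a pair are independent. Given this, the first recursive call succeeds with constant probability, and then $\Pr_A[\psi_2\ne\bot]\ge g_{i-1}(\gamma_1)$. Given this, the second call succeeds with constant probability. A decided vector stays decided when $V$ shrinks. So at the end, at least a $2g_i(\gamma)$ fraction of the pairs are straddling and have both $z$ and $w$ decided.

In each such pair, $V$ decides $v$ or $v'$. Indeed, if $v_j=v'_j$ then $v=z$. Otherwise
$$v=z-(t-v_j)\,w\qquad\text{and}\qquad v'=z+(v'_j-t)\,w,$$
where both coefficients in parentheses are nonnegative. The signs of $\langle a,z\rangle$ and $\langle a,w\rangle$ are constant on $V$. If their product is nonnegative, they determine the sign of $\langle a,v'\rangle$. If it is negative, they determine the sign of $\langle a,v\rangle$. A union bound over the two members of the pair completes the proof.
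\end{proof}

\subsection{The proposer}

Algorithm \texttt{ProposeShape} repeats the pruning step on the points that are still undecided. As they become fewer, each of them is charged more, so that every step costs $O(m)$ in total.

\begin{algorithm}[ht]
\caption{\texttt{ProposeShape}}
{\bf Input:} A multiset $A$ of points of $X$.

{\bf Settings:} $\nu=g_D(1)\le\frac12$, \ $u_i=u(1-\nu)^i$, \ and $J$ is the least integer $J\ge0$ with $u_J<s2^Dm/\nu$.
\begin{enumerate}[leftmargin=18pt,itemsep=1pt]
\item For $l=1$ to $s$:
\begin{enumerate}[itemsep=1pt]
\item Set $V=\R^{D+1}$.
\item For $i=0$ to $J-1$: let $U_{l,i}=\{x\in X: V\text{ does not decide }\bar x\}$. With probability $1/2$ do nothing. Otherwise run \texttt{Prune}$(x\mapsto\bar x,D,1)$ on the multiset $A\cap U_{l,i}$ with size parameter $u_i$.
\item Compute a vector $a_l\in V$ from the constraints of $V$ by linear programming.
\end{enumerate}
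\item Draw $G\in\mathcal G$ uniformly.
\item Output the transcript $o$ that consists of the coins of Step~1b, the guessed signs, the splitters' answers, and $G$. Its hypothesis $h_o$ is the shape given by $G,a_1,\dots,a_s$, and its charge function is
$$r_o(x)=\sum_{(l,i)\,:\,x\in U_{l,i}}\frac{2^Dm}{u_i}.$$
\end{enumerate}
\end{algorithm}

\begin{lemma}\label{lem:proposer}
Let $u\ge3m$. Then $J=O(\ln\frac um)$, and \texttt{ProposeShape} is a $(\lambda,\,s2^DJ\zeta_0)$-charged and $(u,\Gamma,\eta)$-useful proposer for $\shape$, with
$$\Gamma=O\Big(m\ln\frac um\Big)\qquad\text{and}\qquad\eta=\Big(\frac mu\Big)^{O(1)}.$$
If the splitters run in polynomial time then so does the proposer, and $h_o$ and $r_o$ can be evaluated in polynomial time.
\end{lemma}

\begin{proof}
The bound on $J$ is immediate. The sets $U_{l,i}$ are determined by the transcript. If $J\ge1$ then $\sum_{i<J}1/u_i\le1/(\nu u_{J-1})\le1/(s2^Dm)$. So $r_o$ takes values in $[0,1]$, and every size parameter is at least $m$.

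\medskip\noindent{\em Charges.} Fix $A$ and $x$. After the same partial transcript, the executions on $A$ and on $A+x$ use the same coin distributions, and call the splitter with the same $\phi$ and $u_i$. If $x\notin U_{l,i}$ the splitter also gets the same multiset. Otherwise it gets the extra point $x$. Let $Q$ be the output distribution of the execution on $A+x$ in which every call of the second kind is answered from the nearby distribution given by Definitions~\ref{def:splitter} and~\ref{def:perturb}. There are at most $s2^DJ$ calls, so $Q$ is within distance $s2^DJ\zeta_0$ of $\PP_{A+x}$. The probability of a transcript is a product over the steps. Compared with the execution on $A$, each call of the second kind contributes a factor between $e^{-\lambda m/u_i}$ and $e^{m/u_i}$, and there are fewer than $2^D$ calls for each $(l,i)$. Hence $e^{-\lambda r_o(x)}\PP_A(o)\le Q(o)\le e^{r_o(x)}\PP_A(o)$.

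\medskip\noindent{\em Usefulness.} Let $|A|\le u$, and let $h$ be given by $G^*,a^*_1,\dots,a^*_s$. For a fixed $l$, consider the invariant that before iteration $i$ we have $a_l^*\in V$ and at most $u_i$ points of $A$ are undecided. It holds for $i=0$. Suppose that it holds for $i$. If at most $u_{i+1}$ points are undecided, then doing nothing maintains it. Otherwise $u_i/2\le|A\cap U_{l,i}|\le u_i$, and by Claim~\ref{claim:prune}, with constant probability \texttt{Prune} keeps $a_l^*$ and decides a $\nu$ fraction of these points. So each iteration maintains the invariant with constant probability.

It follows that, with probability $2^{-O(J+1)}=(m/u)^{O(1)}$, the invariant holds throughout and $G=G^*$. In that case $a_l$ and $a^*_l$ give the same sign to all but $u_J=O(m)$ points of $A$, for every $l$. So $h_o$ and $h$ disagree on $O(m)$ points of $A$. Moreover,
$$\sum_{x\in A}r_o(x)=\sum_{l,i}|A\cap U_{l,i}|\cdot\frac{2^Dm}{u_i}\le s2^DJm.$$

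\medskip\noindent{\em Running time.} Each iteration starts again from the map $x\mapsto\bar x$, so all constraints have $O(\log d)$ bits. Each cone has at most $2^DJ$ constraints. Testing membership in $U_{l,i}$, or evaluating one of the maps $\psi$, takes a constant number of linear programs of this size.
\end{proof}

\section{Implementing the Splitter}\label{sec:splitters}

In this section $q$ and $\gamma$ are constants, $\kappa=\kappa(q,\gamma)$, and $\lambda\le1/6$.

\subsection{A splitter for approximate privacy}

We apply the interior point algorithm to a middle block of sampled values, as in the usual reduction from medians to interior points~\cite{BNSV}.

\begin{lemma}\label{lem:approxSplitter}
Let $\zeta\in(0,\frac12)$, let $m_0$ be as in Theorem~\ref{thm:IP}, and let $M=\lceil12m_0/\gamma\rceil$. For every $m\ge\max\{4qM,4q^2/\gamma\}$ there is a polynomial-time $(m,\lambda,\zeta)$-splitter.
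\end{lemma}

\begin{proof}
The splitter works as follows.
\begin{enumerate}[itemsep=1pt]
\item Keep every point of $A$ independently with probability $r=m/u$. If fewer than $qM$ points are kept, add dummies to reach $qM$.
\item Draw a sequence of $qM$ of these items without replacement, and cut it into $M$ tuples of length $q$. Evaluate $\phi$ on each tuple, using the value $N$ if the tuple contains a dummy or $\phi$ is undefined.
\item Sort the $M$ values, and run the algorithm of Theorem~\ref{thm:IP} on those of ranks $m_0+1,\dots,2m_0$.
\end{enumerate}

\noindent{\em First property.} Suppose that $x$ is added to the kept points. The two sequences in Step~2 can be coupled to differ in at most one position. If dummies were present, $x$ takes the place of one of them. If not, draw from the larger multiset, and if $x$ appears, replace it by a uniform undrawn point. Then at most one value changes, and so the inputs of Step~3 differ, as multisets, by at most one replacement.

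Let $P$ be the output distribution on $A$. By the above, the output distribution on $A+x$ is $(1-r)P+rP_1$, where $P_1(E)\le e^\lambda P(E)+\zeta$ and $P(E)\le e^\lambda P_1(E)+\zeta$ for all $E$. Clip every $P_1(t)$ to the range $[e^{-\lambda}P(t),e^\lambda P(t)]$. This removes mass $\zeta_1\le\zeta$ and adds mass $\zeta_2\le\zeta$. Restore total mass 1 by moving entries towards those of $P$, by $|\zeta_1-\zeta_2|$ in total. The resulting distribution $Q_1$ stays in the same ranges, and is within total variation distance $\max\{\zeta_1,\zeta_2\}\le\zeta$ of $P_1$. The distribution $Q=(1-r)P+rQ_1$ is as required, because $1-r+re^{-\lambda}\ge e^{-\lambda r}$ by convexity, and $1-r+re^\lambda\le e^r$.

\medskip\noindent{\em Second property.} The expected number of kept points is at least $m/2\ge2qM\ge24$. By Chebyshev's inequality, with probability at least $1/2$ no dummies are needed, and we condition on this. Each tuple is then a uniform element of $A^q$ conditioned on having distinct entries. A uniform tuple has a repeated entry with probability at most $q^2/(2|A|)\le\gamma/4$. So the conditioning at most doubles the probability of any event, and $\phi$ is defined on each tuple with probability at least $\gamma/2$.

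The number of defined values lies in $[0,M]$ and has mean at least $\gamma M/2$. It is therefore at least $\gamma M/4\ge3m_0$ with probability at least $\gamma/4$. The values that are not good form an initial segment and a final segment of $[N]$, each of $\Pr_A$-probability less than $\kappa$. By Markov's inequality, $m_0$ or more defined values fall in these segments with probability at most $4\kappa M/m_0\le52\kappa/\gamma\le\gamma/8$.

Thus, with probability at least $\gamma/8$, there are at least $3m_0$ defined values and fewer than $m_0$ of them are not good. In that case every value passed to the interior point algorithm has at least $m_0$ defined values on each side in the sorted list, and so is good. Every point between good values is good. The overall success probability is at least $\frac12\cdot\frac\gamma8\cdot\frac12\ge\kappa$.
\end{proof}

\subsection{A splitter for pure privacy}

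With a purely private interior point algorithm, the above construction has $m$ of order $\frac1\lambda\log N$. As $1/\lambda$ may be of order $\log d$, this would lead to $k\log^2d$ examples. We avoid this by using the asymmetry in Definition~\ref{def:perturb}.

As in~\cite{BNS13,BNSV}, we first choose a scale and then a heavy interval of that scale. There are only about $\log N$ scales. There are many intervals, but an added point can only make an interval heavier, so that choice does not pay the factor $1/\lambda$. To count tuples with bounded sensitivity, we use the linear programming extension that Kasiviswanathan et al.~\cite{KNRS} introduced for subgraph counts.

\begin{lemma}\label{lem:pureSplitter}
Let $N=2^\ell$, $\tau=\gamma2^{-q}/10$, and $\theta=\frac1\tau\ln(2\ell+2)$. For every $m\ge\frac{q(2\theta+1)}\lambda+\frac{q\ln N}\tau$ there is a polynomial-time $(m,\lambda,0)$-splitter.
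\end{lemma}

\begin{proof}
For an interval $I\subseteq[N]$, consider the assignments of weights in $[0,1]$ to the tuples $\vec x\in A^q$ with $\phi(\vec x)\in I$ in which, for every element of $A$, the tuples that contain it have total weight at most $qu^{q-1}$. Let $\mu(I)$ be the maximum total weight of such an assignment, divided by $u^q$. We use three facts.
\begin{enumerate}[label=(\roman*),itemsep=1pt]
\item Adding a point to $A$ increases $\mu(I)$ by an amount in $[0,q/u]$. Indeed, old assignments remain feasible, and deleting the tuples that contain the new point from a new assignment loses weight at most $qu^{q-1}$.
\item The sum of $\mu(I)$ over disjoint intervals is at most $(|A|/u)^q$.
\item If $0<|A|\le u$, then all weights can be 1, and so $\mu(I)=(|A|/u)^q\Pr_A[\phi\in I]$.
\end{enumerate}
For $0\le j\le\ell$, let $\mathcal I_j$ be the partition of $[N]$ into $2^j$ equal intervals. Let $\mu_j=\max_{I\in\mathcal I_j}\mu(I)$ and $\mu_{\ell+1}=0$, and let $\omega=(u/\max\{u,|A|\})^q$. The splitter works as follows.
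\begin{enumerate}[itemsep=1pt]
\item Choose $j\in\{0,\dots,\ell\}$ with probability proportional to $e^{\theta\cdot\score(j)}$, where $\score(j)=\min\{\mu_j-3\tau,\ 3\tau-\mu_{j+1}\}$.
\item Choose one interval, giving $I\in\mathcal I_j$ probability $\frac\tau2\cdot\omega\cdot\min\{1,N^{\mu(I)/\tau-2}\}$. With the remaining probability, fail.
\item Return one of the two endpoints of $I$, uniformly at random.
\end{enumerate}
Step~2 is well defined. The intervals with $\mu(I)\le\tau$ have total probability at most $\tau/2$. By (ii) there are at most $1/(\omega\tau)$ other intervals, and their total probability is at most $1/2$. The splitter runs in polynomial time, since $\mu(I)$ is the value of a linear program, at most $|A|^q$ intervals of each scale have $\mu(I)>0$, and all other intervals of that scale are equally likely.

\medskip\noindent{\em First property.} Add a point to $A$. By (i), every score changes by at most $q/u$, so each probability in Step~1 is multiplied by a factor in $[e^{-2\theta q/u},e^{2\theta q/u}]$. In Step~2, $\omega$ is multiplied by a factor in $[e^{-q/u},1]$, and the minimum by a factor in $[1,e^{q\ln N/(\tau u)}]$. By the choice of $m$, the product of these factors lies in $[e^{-\lambda m/u},e^{m/u}]$. Summing over $j$ and $I$ gives the same bounds for every output $t$.

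\medskip\noindent{\em Second property.} Here $\omega=1$. By (iii), $\mu$ is additive, $\mu([N])\ge10\tau$, and $\mu(I)\le\Pr_A[\phi\in I]$. The largest $j$ with $\mu_j\ge3\tau$ has a nonnegative score. So the probability of choosing a score below $-\tau$ is at most $(\ell+1)e^{-\theta\tau}=1/2$. If this does not happen, then $\mu_j\ge2\tau$ and $\mu_{j+1}\le4\tau$, and a fixed heaviest interval $I\in\mathcal I_j$ is chosen with probability $\tau/2$.

If $I$ is a single point, then that point is good, as $\tau\ge\kappa$. Otherwise $2\tau\le\mu(I)\le8\tau$, so the part of $[N]$ on one side of $I$ has mass at least $\tau$. The endpoint of $I$ on that side is good. The success probability is at least $\frac12\cdot\frac\tau2\cdot\frac12\ge\kappa$.
\end{proof}

\section{Unions of Polygons and Other Shapes}

We can now prove the full form of Theorems~\ref{thm:introApprox} and~\ref{thm:introPure}.

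\begin{theorem}\label{thm:main}
The class $\shape^{\vee k}$ over $X_d^D$, and in particular the class of unions of simple polygons with a total of $k$ edges over $X_d^2$, has efficient $(\alpha,\beta)$-PAC learners of the following two kinds. Both output a union of $O(k\log\frac1\alpha)$ shapes.
\begin{enumerate}[label=(\alph*)]
\item For $\delta>0$, an $(\eps,\delta)$-differentially private learner with sample complexity
$$O\left(\frac{k\log^*d}{\alpha\eps}\cdot\log\frac1\alpha\cdot\log\frac{k}{\alpha\beta}\cdot\log\frac1\delta\cdot\log^2\frac{k\log^*d}{\alpha\beta\delta}\right).$$
\item An $\eps$-differentially private learner with sample complexity
$$O\left(\frac{k\log(d/\beta)}{\alpha\eps}\cdot\log\frac1\alpha\cdot\log^2\frac{k}{\alpha\beta}\right).$$
\end{enumerate}
\end{theorem}

\begin{proof}
Let $L=\ln\frac k{\alpha\beta}>1$. Suppose that we have $(m,\lambda,\zeta_0)$-splitters with $m\ge\max\{L,1/\lambda\}$. We apply Theorem~\ref{thm:generic} to \texttt{ProposeShape} with
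$$u=C_2\cdot\frac{TLm}{\alpha},$$
for a large constant $C_2$. Then $\ln(u/m)=O(L+\ln C_2)$. By Lemma~\ref{lem:proposer}, both $\Gamma/m$ and $\ln(1/\eta_0)$ are $O(L+\ln C_2)$, and hence $\Delta=O(m(L+\ln C_2))$. So the first condition in~\eqref{eq:u} holds once $C_2$ is large enough. So does the second, because its right-hand side is $O(TL^2/\alpha)$ and $m\ge L$.

Fix such a $C_2$. The ratio $u/m$ does not depend on $m$, and so neither do $J=O(L)$ and $\eta_0=e^{-O(L)}$. The expected number of proposer calls is $O(T/\eta_0)=(k/(\alpha\beta))^{O(1)}$, and the expected number of phantoms is less than one. With the splitters chosen below, the learner is therefore efficient. Its sample complexity is
\begin{equation}\label{eq:n}
O(u/\eps)=O\Big(\frac{km}{\alpha\eps}\cdot L\cdot\log\frac1\alpha\Big).
\end{equation}
It remains to choose $\lambda$, $\zeta_0$ and $m$. Recall that $N=d^{O(1)}$.

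For part (a), take $1/\lambda=\max\{6,3\ln\frac1\delta\}$ and $\zeta_0=\frac{\delta\eta_0}{2Ts2^D(J+1)}=\delta e^{-O(L)}$. Then case (a) of Claim~\ref{claim:privacy} holds. By Lemma~\ref{lem:approxSplitter} we may take
$$m=O\Big(\log^*d\cdot\log\frac1\delta\cdot\log^2\frac{k\log^*d}{\alpha\beta\delta}\Big).$$

For part (b), take $1/\lambda=\min\{2T,3\ln(4|X|/\beta)\}\ge6$ and $\zeta_0=0$. Then case (b) of Claim~\ref{claim:privacy} holds. Lemma~\ref{lem:pureSplitter} requires $m$ of order $\ell+\frac1\lambda\ln(2\ell+2)$, where $\ell=O(\log d)$. If $\ell\le T^2$, then $\ln(2\ell+2)=O(L)$, and we use $1/\lambda=O(\log(d/\beta))$. If $\ell>T^2$, then $1/\lambda\le2\sqrt\ell$, and the requirement is $O(\ell)$. In both cases we may take $m=O(L\log(d/\beta))$.

Substituting these values of $m$ in~\eqref{eq:n} gives the two bounds.
\end{proof}

\begin{remark}[Other shapes]
Consider subsets of a grid of constant dimension that are defined by the signs of a constant number of polynomials of constant degree. Mapping each point to its vector of monomials turns them into members of $\shape$, over a grid of constant dimension and side length $d^{O(1)}$. So Theorem~\ref{thm:main} holds for unions of $k$ such sets, for instance balls or simplices. By flipping the labels it also holds for intersections, for instance convex polytopes with $k$ facets.
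\end{remark}

\begin{remark}[Optimality under pure privacy]\label{rem:lower}
For $\alpha,\beta,\eps$ below suitable constants, an $\eps$-differentially private learner needs $\Omega(\mathrm{RepDim}/(\alpha\eps))$ examples, where $\mathrm{RepDim}$ is the representation dimension of the class~\cite{BNS19}. This dimension is at least a constant times the Littlestone dimension~\cite{FX}. For $3\le k\le d$, a union of $\lfloor k/3\rfloor$ thin triangles can cut arbitrary prefixes out of $\lfloor k/3\rfloor$ different rows of the grid. Binary search in one row after another shows that the Littlestone dimension is $\Omega(k\log d)$. So $\Omega(\frac1{\alpha\eps}k\log d)$ examples are necessary in part (b), even for inefficient and improper learners.
\end{remark}

\section{Conclusion and Future Work}

Unions of polygons can be learned in polynomial time with nearly optimal sample complexity, under both approximate and pure differential privacy. Several questions remain. The degree of our running time comes from the tiny constants in Claim~\ref{claim:prune}, and a practical algorithm would need a much better proposer. We do not know whether the cubic dependence on $\log(1/\delta)$ in Theorem~\ref{thm:main}(a) can be made linear by an efficient learner. Finally, our analysis treats the dimension as a constant, and so it does not address the question of~\cite{KMMS} about the running time in high dimensions.

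\begin{thebibliography}{99}
\small
\bibitem{BMNS} A.~Beimel, S.~Moran, K.~Nissim, and U.~Stemmer. Private center points and learning of halfspaces. In {\em COLT}, 2019.
\bibitem{BNS13} A.~Beimel, K.~Nissim, and U.~Stemmer. Private learning and sanitization: Pure vs.\ approximate differential privacy. In {\em APPROX-RANDOM}, 2013.
\bibitem{BNS19} A.~Beimel, K.~Nissim, and U.~Stemmer. Characterizing the sample complexity of pure private learners. {\em JMLR}, 20(146), 2019.
\bibitem{BEHW} A.~Blumer, A.~Ehrenfeucht, D.~Haussler, and M.~K. Warmuth. Learnability and the Vapnik-Chervonenkis dimension. {\em J.~ACM}, 36(4), 1989.
\bibitem{BF} M.~Bun and W.~Fang. Privately learning decision lists and a differentially private Winnow. arXiv:2602.07370, 2026.
\bibitem{BNSV} M.~Bun, K.~Nissim, U.~Stemmer, and S.~Vadhan. Differentially private release and learning of threshold functions. In {\em FOCS}, 2015.
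\bibitem{CLNSS} E.~Cohen, X.~Lyu, J.~Nelson, T.~Sarl\'os, and U.~Stemmer. \~Optimal differentially private learning of thresholds and quasi-concave optimization. In {\em STOC}, 2023. arXiv:2211.06387.
\bibitem{DS} P.~Dharangutte and A.~Sanyal. New lower bounds for private PAC learning. arXiv:2610.41980, 2026.
\bibitem{DMNS} C.~Dwork, F.~McSherry, K.~Nissim, and A.~Smith. Calibrating noise to sensitivity in private data analysis. In {\em TCC}, 2006.
\bibitem{Dyer} M.~E. Dyer. Linear time algorithms for two- and three-variable linear programs. {\em SIAM J.~Comput.}, 13(1), 1984.
\bibitem{FX} V.~Feldman and D.~Xiao. Sample complexity bounds on differentially private learning via communication complexity. {\em SIAM J.~Comput.}, 44(6), 2015.
\bibitem{FZ} V.~Feldman and T.~Zrnic. Individual privacy accounting via a R\'enyi filter. In {\em NeurIPS}, 2021.
\bibitem{GKKMS} B.~Ghazi, P.~Kamath, R.~Kumar, P.~Manurangsi, and A.~Sealfon. Individualized privacy accounting via subsampling with applications in combinatorial optimization. In {\em ICML}, 2024. arXiv:2405.18534.
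\bibitem{GLMRT} A.~Gupta, K.~Ligett, F.~McSherry, A.~Roth, and K.~Talwar. Differentially private combinatorial optimization. In {\em SODA}, 2010.
\bibitem{KMMS} H.~Kaplan, Y.~Mansour, Y.~Matias, and U.~Stemmer. Differentially private learning of geometric concepts. In {\em ICML}, 2019. arXiv:1902.05017.
\bibitem{KMS} H.~Kaplan, Y.~Mansour, and U.~Stemmer. The sparse vector technique, revisited. In {\em COLT}, 2021.
\bibitem{KT} D.~Karni and E.~Tsfadia. Private component-by-component learning. arXiv:2610.05102, 2026.
\bibitem{KLNRS} S.~P. Kasiviswanathan, H.~K. Lee, K.~Nissim, S.~Raskhodnikova, and A.~Smith. What can we learn privately? {\em SIAM J.~Comput.}, 40(3), 2011.
\bibitem{KNRS} S.~P. Kasiviswanathan, K.~Nissim, S.~Raskhodnikova, and A.~Smith. Analyzing graphs with node differential privacy. In {\em TCC}, 2013.
\bibitem{LT} J.~Liu and K.~Talwar. Private selection from private candidates. In {\em STOC}, 2019.
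\bibitem{Megiddo} N.~Megiddo. Linear programming in linear time when the dimension is fixed. {\em J.~ACM}, 31(1), 1984.
\bibitem{NTY} K.~Nissim, E.~Tsfadia, and C.~Yan. Differentially private quasi-concave optimization: Bypassing the lower bound and application to geometric problems. arXiv:2504.19001, 2025.
\bibitem{Valiant} L.~G. Valiant. A theory of the learnable. {\em Commun.\ ACM}, 27(11), 1984.
\end{thebibliography}

\end{document}
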